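\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Extremal Changes in Graph Laplacian Spectra, and the Limiting
Spectra of Sparse Regular Graphs of Growing Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let two simple graphs on the same $n$ vertices differ by the replacement of
$l$ edges with $l$ others, and let $\delta=\sum_k|\lambda^1_k-\lambda^2_k|$
be the distance between their ordered Laplacian spectra. Knyazev and
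Argentati derived $\delta\le nl$ from majorization for Ritz values, and
Lidskii's theorem gives $\delta\le4l$. We study how much further one can go
when the degrees are controlled.

If every vertex keeps its degree, then $\delta\le4\cot\frac{\pi}{2l}<8l/\pi$,
and for each $l\ge2$ no smaller bound holds for all $n$. If both graphs are
$d$-regular and at most a fraction $\rho$ of the edges is replaced, then
$\delta\le\psi(\rho)\,n\sqrt d$ for an explicit function $\psi$. Its formula
changes at $\rho=2/3$ and at $\rho=3-\sqrt5$, after which it equals
$4\varphi^{-5/2}=1.2011\ldots$, where $\varphi$ is the golden ratio. This
bound is asymptotically attained whenever $\rho d\to\infty$ and $d/n\to0$.

The extremal graphs come from a construction over finite fields that transfers
the spectrum of a signed, weighted matrix to a simple regular graph. The
construction also shows that, as $d\to\infty$ and $d/n\to0$, the possible weak
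limits of the distributions of $(d-\lambda_k)/\sqrt d$ for $d$-regular graphs
are exactly the probability laws with mean zero and variance at most one.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 05C50, 15A42, 15A60, 05C35

\section{Introduction}
Graphs are often compared through their Laplacian spectra, and such a
comparison calls for knowing how far a given number of edge changes can move
the spectrum. Let $G_1=(V,E_1)$ and $G_2=(V,E_2)$ be simple graphs on $n$
vertices. We say that they \emph{differ in $l$ edges} if
$|E_1\setminus E_2|=|E_2\setminus E_1|=l$, and we write
\[
\delta(G_1,G_2)=\sum_{k=1}^n|\lambda^1_k-\lambda^2_k|,
\]
where both Laplacian spectra are in nonincreasing order.

Knyazev and Argentati \cite[Sect.~5]{KA} regard these eigenvalues as Ritz
values of the edge Laplacian of the complete graph and deduce $\delta\le nl$.
They note that $n$ may be replaced by the largest Laplacian eigenvalue of
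$G_1\cup G_2$. They also mention, without pursuing it, the possibility of
applying Lidskii's theorem to the two Laplacians themselves. An estimate of
that type, $\delta\le8l$ in our notation, appears in Knill
\cite[Sect.~4.4]{Knill}. For related questions on adjacency spectra, see Day
and So \cite{DS} and Jovanovi\'c and Stani\'c \cite{JS}.

Two elementary bounds set the benchmark. Adding one edge raises the trace of
the Laplacian by $2$ and lowers no eigenvalue, so
\begin{equation}\label{e.4l}
\delta\le4l.
\end{equation}
If every vertex keeps its degree, the Hoffman--Wielandt and Cauchy--Schwarz
inequalities give
\begin{equation}\label{e.hw}
\delta\le2\sqrt{nl}.
\end{equation}
We do not know of better general bounds in the literature for graphs with the
same degrees.

Our first result, in Section~\ref{s.few}, is the exact supremum of $\delta$
over graphs of all orders, given $l$ and the total change of the degrees. It
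equals $4l$ when that change is as large as possible, and $4\cot\frac{\pi}{2l}$
when $l\ge2$ and no degree changes.

Our main result concerns $d$-regular graphs, in which $\rho=2l/(nd)$ is the
fraction of replaced edges. With $\varphi=(1+\sqrt5)/2$, put
\begin{equation}\label{e.psi}
\psi(\rho)=
\begin{cases}
\sqrt{2\rho}, & 0\le\rho\le 2/3,\\[3pt]
\dfrac{4\rho\sqrt{1-\rho}}{2-\rho}, & 2/3\le\rho\le3-\sqrt5,\\[8pt]
4\varphi^{-5/2}, & 3-\sqrt5\le\rho\le1.
\end{cases}
\end{equation}
We prove that replacing at most $l$ edges gives $\delta\le\psi(\rho)n\sqrt d$,
and that this is asymptotically attained whenever $l/n\to\infty$ and
$d/n\to0$. The first branch is \eqref{e.hw}. In this range of parameters,
therefore, \eqref{e.hw} cannot be improved until two thirds of the edges are
replaced, and it can be improved from then on.

The last branch gives the diameter of the set of spectra of $d$-regular
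graphs. For comparison, \eqref{e.hw} bounds this diameter by
$\sqrt2\,n\sqrt d$. The lower bound $(1-o(1))n\sqrt d$ results from comparing a
union of complete bipartite graphs with the regular graphs of nearly maximal
energy of van Dam, Haemers, and Koolen \cite{DHK} or Nikiforov \cite{Ni}. For
$d\to\infty$ and $d/n\to0$ the true constant is $4\varphi^{-5/2}=1.2011\ldots$.

To reach it we need regular graphs whose centered and scaled spectra approach
a prescribed, unbalanced, two-point law. Particular limit laws are well known:
the semicircle for random regular graphs \cite{TVW}, the symmetric two-point
law for the graphs in \cite{DHK,Ni}, and Gaussian, Poisson, and other laws for
families of distance-regular graphs \cite{HO}. We show that, for $d\to\infty$
and $d/n\to0$, \emph{every} law with mean zero and variance at most one occurs.
To our knowledge this is new. The construction borrows quadratic phases from
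the mutually unbiased bases of Wootters and Fields \cite{WF}, and the
decomposition by characters from the theory of abelian covers of graphs,
e.g., \cite{GH}. What we add is the use of the ranks and types of quadratic
forms to encode the sizes and signs of arbitrary weights.

Section~\ref{s.pre} collects notation and standard facts, and
Section~\ref{s.few} treats a given number of replaced edges. The upper bound
for regular graphs is Theorem~\ref{t.upper}. The construction occupies
Section~\ref{s.con}. In Section~\ref{s.app} we apply it to prove sharpness,
Theorem~\ref{t.sharp}, and to describe the limit laws, Theorem~\ref{t.laws}.

\section{Definitions and Preliminaries}\label{s.pre}
Everything in this section is standard.

\subsection{Eigenvalue Inequalities}
For a real symmetric matrix $M$, let $\Lambda(M)=[\lambda_i(M)]$ and $S(M)$ be
its eigenvalues and its singular values, each in nonincreasing order. We write
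$\|M\|$, $\|M\|_F$, and $\|M\|_1$ for the operator, Frobenius, and trace norms,
and $\prec_w$ for weak majorization. The theorems of Lidskii and of Hoffman and
Wielandt, e.g., \cite[Chs.~III and VI]{Bh}, give
\begin{equation}\label{e.lid}
|\Lambda(M)-\Lambda(M')|\prec_wS(M-M'),\qquad
\|\Lambda(M)-\Lambda(M')\|_2\le\|M-M'\|_F.
\end{equation}
In particular, $\|\Lambda(M)-\Lambda(M')\|_1\le\|M-M'\|_1$.

\subsection{Spectral Distributions}
If $M$ has order $n$, let $\mu(M)$ be the probability measure that gives mass
$1/n$ to each eigenvalue. Its quantile function is the nondecreasing step
function on $(0,1)$ that takes each eigenvalue on an interval of length $1/n$.
The number $n^{-1}\|\Lambda(M)-\Lambda(M')\|_1$ is the $L^1$ distance between
the two quantile functions, and also between the two distribution functions.
Hence a common direct summand does not affect
$\|\Lambda(M)-\Lambda(M')\|_1$.

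Weak convergence implies that quantile functions converge almost everywhere.
So if $\mu(M)$ and $\mu(M')$ converge weakly to laws with quantile functions
$\alpha$ and $\beta$, Fatou's lemma gives
\begin{equation}\label{e.fatou}
\liminf\frac1n\|\Lambda(M)-\Lambda(M')\|_1\ge\int_0^1|\alpha-\beta|.
\end{equation}
The L\'evy distance metrizes weak convergence. It is at most $\eps$ between
$\mu$ and any mixture $(1-\eps)\mu+\eps\nu$. By Weyl's inequalities, it is also
at most $\eps$ between $\mu(M)$ and $\mu(M')$ if $M-M'$ has norm at most $\eps$
or rank at most $\eps n$.

\subsection{Graphs}
All graphs are simple. The adjacency matrix and the Laplacian of $G_i$ are
$A_i$ and $L_i$, so $L_i=dI-A_i$ if $G_i$ is $d$-regular. The all-ones vector
and matrix are $\one$ and $J$. A $d$-regular graph on $n$ vertices exists
exactly when $d<n$ and $nd$ is even, and we always assume these conditions.
For $1\le l\le nd/2$, let $D(n,d,l)$ be the maximum of $\delta(G_1,G_2)$ over
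pairs of $d$-regular graphs on $n$ vertices that differ in at most $l$ edges.

\section{Replacing a Given Number of Edges}\label{s.few}
We begin by showing that \eqref{e.lid} is the best majorization bound that
depends only on the removed and added edges. The problem then becomes one of
maximizing a trace norm.

\begin{lemma}\label{l.blow}
Let $F_1,F_2$ be graphs on the same $r$ vertices, let
$\Delta=L(F_2)-L(F_1)$, and let $\eps>0$. There is a connected regular graph
$G_1$ with an induced copy of $F_1$ that has the following property. If $G_2$
is obtained by changing this copy to $F_2$, then $\Lambda(L_2)-\Lambda(L_1)$ is
within $\ell_1$ distance $\eps$ of a rearrangement of
$[\Lambda(\Delta),0,\ldots,0]$.
\end{lemma}
\begin{proof}
If $A$ is the adjacency matrix of $F_1$, then
$\hat A=\left[\begin{smallmatrix}A&J-A\\J-A&A\end{smallmatrix}\right]$ is that
of a connected $r$-regular graph. Let $G_1$ be its blow-up, with
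$A_1=\hat A\otimes J_N$ and degree $d=rN$. After padding $\Delta$ with zeros,
we have $L_2=L_1+\Delta\otimes e_1e_1^T$.

Let $w\in\R^N$ be the unit vector orthogonal to $\one$ that is closest to
$e_1$, and set $L'=L_1+\Delta\otimes ww^T$. On $\R^{2r}\otimes w$ the matrices
$L_1$ and $L'$ act as $dI$ and $dI+\Delta$, and on the orthogonal complement
they agree. For large $N$, all eigenvalues of $L_1$ other than $d$ are farther
than $\|\Delta\|$ from $d$. Then $\Lambda(L')-\Lambda(L_1)$ is a rearrangement
of $[\Lambda(\Delta),0,\ldots,0]$. The angle between $e_1$ and $w$ has sine
$N^{-1/2}$, so $\|L_2-L'\|_1=2N^{-1/2}\|\Delta\|_1$, and \eqref{e.lid} finishes
the proof.
\end{proof}

\begin{theorem}\label{t.few}
Let $G_1,G_2$ differ in $l\ge1$ edges, and let
$q=\frac12\sum_v|\deg_{G_1}v-\deg_{G_2}v|$, an integer between $0$ and $2l$.
Then
\begin{equation}\label{e.few}
\delta(G_1,G_2)\le
\begin{cases}
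4\cot\dfrac{\pi}{2l}, & q=0,\\[8pt]
\displaystyle\sum_{i=1}^q2\cot\frac{\pi}{2s_i}, & q\ge1,
\end{cases}
\end{equation}
where $s_1,\ldots,s_q$ are integers with sum $2l+q$ that differ by at most one.
For every such $(l,q)\ne(1,0)$, the right-hand side is the supremum of $\delta$
over pairs of all orders with these parameters, even if $G_1$ is required to be
connected and regular.
\end{theorem}
\begin{proof}
We first unfold the changed edges into alternating paths and cycles, a
classical device. If a vertex meets $a$ removed and $b$ added edges, split it
into $\max\{a,b\}$ copies, each meeting at most one edge of either kind. There
are $2l+q$ copies in all, and $2q$ of them meet only one edge. The result is a
disjoint union of $q$ alternating paths and some alternating cycles.

The removed edges and the added edges now form two matchings. Let $M_1,M_2$ be
the permutation matrices of the corresponding involutions, so that the
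Laplacians of the matchings are $I-M_1$ and $I-M_2$. Let $Z_{iv}=1$ if $i$ is a
copy of $v$, and $Z_{iv}=0$ otherwise. Then
\[
L_2-L_1=Z^TCZ,\qquad C=M_1-M_2.
\]
With $R=M_1M_2$ and $P=(R+R^T)/2$, we have $|C|=\sqrt2\,(I-P)^{1/2}$. The
matrix $P$ is an entrywise nonnegative contraction. The series for
$(1-x)^{1/2}$ converges absolutely on $[-1,1]$, and all its coefficients after
the first are negative. Hence the off-diagonal entries of $|C|$ are
nonpositive. Splitting $C$ into its positive and negative parts, we get
\[
\delta\le\|Z^TCZ\|_1\le\tr(Z^T|C|Z)\le\tr|C|.
\]

A path on $s$ vertices gives one cycle of length $s$ in the permutation $R$,
and a cycle on $2s$ vertices gives two. A cycle of length $s$ in $R$
contributes to $\tr|C|$ the amount
\[
\sum_{j=0}^{s-1}2\sin\frac{\pi j}{s}=2\cot\frac{\pi}{2s}
=:\frac{4s}{\pi}-\eta(s).
\]
The series for $1/x-\cot x$ has nonnegative coefficients, so $\eta$ is
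positive, decreasing, and convex on $[1,\infty)$. Thus
$\tr|C|=\frac4\pi(2l+q)-\sum\eta(s)$, with the sum over the cycles of $R$. If
$q=0$, there are at least two cycles, each of length at most $l$, and
$\sum\eta(s)\ge2\eta(l)$. If $q\ge1$, we keep only the $q$ cycles that come
from paths, and monotonicity and convexity give
$\sum\eta(s)\ge\sum_i\eta(s_i)$. This proves \eqref{e.few}.

For sharpness, take one alternating cycle of length $2l$ if $q=0$, and
disjoint alternating paths on $s_1,\ldots,s_q$ vertices if $q\ge1$. These paths
have $2l$ edges in all, so an even number of them have an odd number of edges.
We can therefore label the edges so that $l$ are removed and $l$ are added. In
both cases $\|\Delta\|_1$ equals the right-hand side of \eqref{e.few}, and
Lemma~\ref{l.blow} applies.
\end{proof}

The constant $8/\pi$ persists when the order and the degree are prescribed.

\begin{corollary}\label{c.few}
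If $l\to\infty$, $d\to\infty$, $d/n\to0$, and $l\le n/2$, then
$D(n,d,l)\sim8l/\pi$.
\end{corollary}
\begin{proof}
Only the lower bound is needed. Call two disjoint copies of $K_{d,d}$, with
sides $V_1,V_2$ and $V_3,V_4$, a block. Let $G_1$ consist of as many blocks as
leave more than $d$ vertices, together with a $d$-regular graph on the rest.
For $j\le d$, a cycle of length $4j$ that visits $V_1,V_2,V_3,V_4$ in turn
alternates between edges and non-edges. Exchanging them replaces $2j$ edges and
keeps all degrees. Doing this in $k\le1+l/(2d)$ blocks, we can replace $l'\le l$
edges, where $l'\sim l$.

Discard the unchanged components, and let $\Delta=L_2-L_1$. Then
$\|\Delta\|\le2$ and $\|\Delta\|_1=8l'/\pi-O(k)$. The matrix $L_1-dI$ has
exactly $2k$ positive and $2k$ negative eigenvalues. For every index $i$ with
$\lambda_i(L_1)=d$, Weyl's inequalities give
$\lambda_{i+2k}(\Delta)\le\lambda_i(L_2)-d\le\lambda_{i-2k}(\Delta)$. Summing
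positive and negative parts, we obtain $\delta\ge\|\Delta\|_1-16k$. Finally,
$k=o(l)$.
\end{proof}

\section{Changes in the Spectra of Regular Graphs}\label{s.reg}
In this section we prove the upper bound with the function \eqref{e.psi}. The
gain over \eqref{e.hw} comes from the fact that both spectra are ordered, and
it is measured by the next lemma. Put $\tau(a)=\sqrt{a/(1-a)}$.

\begin{lemma}\label{l.tent}
Let $0<b\le1/2$. Let $\Phi$ be continuous and piecewise linear on $[0,1]$, with
slopes in $[b-1,b]$ and $\Phi(0)=\Phi(1)=0$. Let $\omega$ be the measure of
$\{\Phi>0\}$. Then every nondecreasing step function $\alpha$ satisfies
\[
\int_0^1\Phi\,d\alpha\le(1-b)\,\tau(b\omega)\,\|\alpha\|_2.
\]
\end{lemma}
\begin{proof}
Write $m=1-b\ge b$. We may assume $\omega>0$. On a component $(s,s+\ell)$ of
$\{\Phi>0\}$, the function $\Phi$ lies below the tent
$\min\{b(t-s),m(s+\ell-t)\}$, which has height $bm\ell$ at $t=s+m\ell$. Let
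$\Psi$ be the least nonnegative concave function on $[0,1]$ lying above all
these tents. It is piecewise linear, with breakpoints among the apexes. Since
$\Psi(t)\le\min\{bt,m(1-t)\}$, it vanishes at both ends and has slopes in
$[-m,b]$. Moreover,
\[
\int\Phi\,d\alpha\le\int\Psi\,d\alpha=-\int\Psi'\alpha
\le\|\Psi'\|_2\|\alpha\|_2.
\]

Let $\ell$ now be the length of a longest component, and $(t_0,h)$ its apex.
Then $h=bm\ell$ is the maximum of $\Psi$. The maximal linear piece of $\Psi$
ending at $t_0$ starts at the origin or at another apex, say at height $h_1$.
By concavity its slope is at most $h/t_0$. Define $h_2$ in the same way to the
right of $t_0$. Then
\[
\int_0^{t_0}\Psi'^2\le bh_1+\frac{h^2}{t_0},\qquad
\int_{t_0}^1\Psi'^2\le mh_2+\frac{h^2}{1-t_0}.
\]
We have $h_1+h_2\le bm(\omega-\ell)$. Both $t_0$ and $1-t_0$ are at least
$b\ell$, so $t_0(1-t_0)\ge b\ell(1-b\ell)$. Therefore
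\[
\|\Psi'\|_2^2\le m^2b(\omega-\ell)+\frac{m^2b\ell}{1-b\ell}
\le\frac{m^2b\omega}{1-b\omega}.\qedhere
\]
\end{proof}

It is convenient to parametrize the middle branch of $\psi$. For $0<b\le1/2$,
let
\begin{equation}\label{e.param}
\rho_b=\frac{2(1-b)}{2-b},\qquad
g_b=4(1-b)\sqrt{\frac{b}{2-b}}=\sqrt{8\rho_b\,b(1-b)}.
\end{equation}
The function $\rho_b$ is decreasing. The logarithmic derivative of $g_b$ is
$\frac1{b(2-b)}-\frac1{1-b}$, so $g_b$ increases up to $b_*=(3-\sqrt5)/2$ and
then decreases. Substitution gives
\[
\rho_{1/2}=2/3,\qquad\rho_{b_*}=3-\sqrt5,\qquad g_{b_*}=4\varphi^{-5/2},\qquad
\psi(\rho_b)=g_b\quad(b_*\le b\le1/2).
\]

\begin{theorem}\label{t.upper}
For all $n,d$ and $1\le l\le nd/2$, with $\rho=2l/(nd)$,
\[
D(n,d,l)\le\psi(\rho)\,n\sqrt d.
\]
\end{theorem}
\begin{proof}
Let $\alpha,\beta$ be the quantile functions of $\mu(A_1/\sqrt d)$ and
$\mu(A_2/\sqrt d)$. Both have mean zero and $L^2$ norm one. By \eqref{e.lid},
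$\|\alpha-\beta\|_2^2\le4l/(nd)=2\rho$. We must show that
$x=\int|\alpha-\beta|$ is at most $\psi(\rho)$, and we may assume $x>0$.
Exchanging the graphs if necessary, we may also assume that
$E=\{\alpha>\beta\}$ has measure $b\in(0,1/2]$. Since $\alpha-\beta$ has mean
zero,
\begin{equation}\label{e.first}
x=2\int(1_E-b)(\alpha-\beta)\le\sqrt{8\rho\,b(1-b)}.
\end{equation}

For a second estimate, put $\Phi(t)=\int_t^1(1_E-b)$. Integration by parts
gives $x=2\int\Phi\,d\alpha-2\int\Phi\,d\beta$. We apply Lemma~\ref{l.tent} to
$\Phi$ and $\alpha$, and then to $-\Phi(1-t)$ and $-\beta(1-t)$. The sets
$\{\Phi>0\}$ and $\{\Phi<0\}$ are disjoint, so
\[
x\le2(1-b)\bigl(\tau(a)+\tau(a')\bigr)
\quad\text{for some }0\le a\le a'\text{ with }a+a'\le b.
\]
Now $\tau'=\frac12k^{-1/2}$, where $k(t)=t(1-t)^3$. The function $k$ increases
on $[0,\frac14]$, and $k(\frac14+s)-k(\frac14-s)=4s^3$. Hence $k(a)\le k(a')$
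whenever $0\le a\le a'$ and $a+a'\le\frac12$. Moving $a$ and $a'$ to their
common mean therefore does not decrease $\tau(a)+\tau(a')$, and
\begin{equation}\label{e.second}
x\le4(1-b)\,\tau(b/2)=g_b.
\end{equation}

Estimate \eqref{e.first} gives $x\le\sqrt{2\rho}$, and \eqref{e.second} gives
$x\le g_{b_*}$. These are the outer branches of $\psi$. On the middle branch,
write $\rho=\rho_c$ with $b_*\le c\le1/2$. If $b\le c$, then \eqref{e.first}
and \eqref{e.param} give $x\le g_c$. If $b\ge c$, then \eqref{e.second} gives
$x\le g_b\le g_c$. In both cases $x\le\psi(\rho)$.
\end{proof}

\begin{remark}
Regularity enters only through $L_i=dI-A_i$. The same bound holds for the
adjacency spectra of any two graphs that differ in at most $l$ edges, with $d$
the average degree.
\end{remark}

\section{From Weighted Matrices to Regular Graphs}\label{s.con}
In this section we replace each entry $\kappa$ of a symmetric matrix by a block
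of zeros and ones that acts as $\kappa$ on most of the space. The block must
have only about $\kappa^2$ ones in a row. With more, the degree would exceed
the variance of the spectrum that we want to produce.

\subsection{Blocks from Quadratic Forms}
We start with weights that are signed powers of a prime.

\begin{lemma}\label{l.prime}
Let $p\ge r$ be an odd prime. For each unordered pair of distinct
$u,v\in\{1,\ldots,r\}$, let an integer $k_{uv}\ge1$ and a sign $\epsilon_{uv}$
be given. Let $M>\sum_{u<v}k_{uv}$ be an integer, and put
\[
N=p^{2M+1},\qquad\kappa_{uv}=\epsilon_{uv}\,p^{M-k_{uv}}.
\]
Then there are $N\times N$ matrices $B_{uv}=B_{vu}^T$ with entries in $\{0,1\}$,
and complex $N\times(1-1/p)N$ matrices $U_u$ with orthonormal columns, such that
\begin{equation}\label{e.blocks}
B_{uv}\one=\kappa_{uv}^2\one,\qquad B_{uv}U_v=\kappa_{uv}U_u\qquad(u\ne v).
\end{equation}
\end{lemma}
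\begin{proof}
Choose pairwise disjoint sets $I_{uv}\subset\{1,\ldots,M-1\}$ of sizes
$k_{uv}$. Since $p\ge r$, we can choose $c_{uj}\in\F_p$, for $1\le j\le M$, so
that $c_{uj}=c_{vj}$ exactly when $j\in I_{uv}$. Choose signs $\eta_j$ with
$\prod_{j\in I_{uv}}\eta_j=\epsilon_{uv}$, and use $\eta_M$ to make
$\prod_{j=1}^M\eta_j=1$.

Let $n_j(a,b)=a^2-\nu_jb^2$ on $\F_p^2$, where $\nu_j\ne0$ is a square if
$\eta_j=1$ and a nonsquare if $\eta_j=-1$. This form takes every nonzero value
$p-\eta_j$ times, and it takes the value zero $p+(p-1)\eta_j$ times. With
$\chi(a)=e^{2\pi ia/p}$, it follows that
\begin{equation}\label{e.gauss}
\sum_{y\in\F_p^2}\chi(c\,n_j(y))=\eta_jp\qquad(c\ne0).
\end{equation}

For $y=(y_1,\ldots,y_M)\in(\F_p^2)^M$, put $Q_u(y)=\sum_jc_{uj}n_j(y_j)$. Let
$\mathcal F_u$ be the set of the $N$ polynomials $Q_u(y)+x\cdot y+z$, where
$x\in\F_p^{2M}$ and $z\in\F_p$. Index the rows of $U_u$ by $f\in\mathcal F_u$
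and its columns by pairs $(t,y)$ with $t\in\F_p\setminus\{0\}$, and set
\[
U_u[f,(t,y)]=N^{-1/2}\chi(tf(y)).
\]
Summing first over $z$ and then over $x$ shows that the columns are
orthonormal.

For $f\in\mathcal F_u$ and $f'\in\mathcal F_v$, let $B_{uv}[f,f']=1$ exactly
when $f'-f$ is a translate of $Q=Q_v-Q_u$, that is, $f'(y)-f(y)=Q(y-s)$ for
some $s$ and all $y$. This relation is symmetric in $f$ and $f'$. The form $Q$
does not involve $y_j$ for $j\in I_{uv}$, and it is nondegenerate in the other
variables. Its distinct translates thus correspond to the $\kappa_{uv}^2$
vectors $s$ with $s_j=0$ for $j\in I_{uv}$. Adding any of these translates to
$f$ gives an element of $\mathcal F_v$, which proves the first identity in
\eqref{e.blocks}. Summing over the same $s$ and using \eqref{e.gauss}, we get
\[
(B_{uv}U_v)[f,(t,y)]=N^{-1/2}\chi(tf(y))\sum_s\chi(tQ(y-s))
=U_u[f,(t,y)]\prod_{j\notin I_{uv}}(\eta_jp).
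\]
The product equals $\kappa_{uv}$.
\end{proof}

\subsection{Arbitrary Weights, Degrees, and Orders}
Two primes suffice to approximate any weights. We build two graphs at once, so
as to control their common edges. Call real symmetric $r\times r$ matrices
$W_0,W_1,W_2$ a \emph{model with parameter} $\rho_0\in[0,1]$ if the following
conditions hold.
\begin{enumerate}
\item They have zero diagonals and pairwise disjoint supports.
\item Up to the order and signs of the entries, all rows of $W_0$ equal one
vector, of squared length $1-\rho_0$.
\item In the same sense, all rows of $W_1$ and of $W_2$ equal one vector, of
squared length $\rho_0$.
\end{enumerate}

\begin{theorem}\label{t.sim}
Fix a model with parameter $\rho_0$. Let $(n,d,\sigma)$ run through a sequence
with $\sigma\to\infty$, $\sigma^2\le d$, and $d/n\to0$. Then there are
$d$-regular graphs $G_1,G_2$ on $n$ vertices, differing in at most
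$\rho_0\sigma^2n/2$ edges, such that
\[
\mu(A_i/\sigma)\to\mu(W_0+W_i)\quad\text{weakly},\qquad i=1,2.
\]
\end{theorem}
\begin{proof}
Fix $0<\eps<1/2$. It suffices to find, for all late terms of the sequence, such
graphs with both L\'evy distances at most $C\eps$, where $C$ depends only on
$r$. We round the weights, build graphs of slightly too small a degree, and
then pad them.

\emph{Step 1: rounding.} Fix distinct odd primes $p,p'>\max\{r,1/\eps\}$. Since
$\log p/\log p'$ is irrational, we can replace each nonzero entry $w$ of the
model by
\[
\tilde w=\sgn(w)\,p^{-a}(p')^{-a'},\qquad(1-\eps)|w|\le|\tilde w|\le|w|,
\]
where the integers $a,a'$ depend only on $|w|$. Denote the new matrices by
$\tilde W_i$. To pairs $u\ne v$ outside all three supports, assign $a=a'=0$ and
a plus sign. Fix an integer $K$ with $a+K\ge1$ and $a'+K\ge1$ for all pairs.

Apply Lemma~\ref{l.prime} to $p$, with $k_{uv}=a+K$ and the given signs. Apply
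it again to $p'$, with $k_{uv}=a'+K$ and plus signs. Take Kronecker products of
the corresponding matrices. For all sufficiently large $M$ and $M'$, we obtain
matrices $B_{uv}$ and $U_u$ that satisfy \eqref{e.blocks} with
$\kappa_{uv}=s\tilde w_{uv}$ on the supports. Here
\[
s=p^{M-K}(p')^{M'-K},\qquad N=(pp')^{2K+1}s^2,
\]
and each $U_u$ has at least $(1-2\eps)N$ columns. Finitely many of the
admissible multiples $M\log p$ are already $\eps/2$-dense modulo $\log p'$.
Hence, for all large $\sigma$, we can arrange $(1-\eps)\sigma\le s\le\sigma$.
In particular $N=O(d)$, with a constant that depends on $\eps$ and the model.

\emph{Step 2: the graphs $H_i$.} For $i=1,2$, let $H_i$ be the graph on $rN$
vertices whose adjacency matrix has blocks $B_{uv}$ on the support of $W_0+W_i$
and zero blocks elsewhere. It is simple because the diagonal blocks vanish. By
the first identity in \eqref{e.blocks} and the conditions on the rows, $H_1$
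and $H_2$ are regular of the same degree $d_0\le\sigma^2\le d$. Each vertex
meets at most $\rho_0\sigma^2$ edges of $H_1$ that are not in $H_2$.

With $U=\bigoplus_uU_u$, the second identity in \eqref{e.blocks} gives
\[
A(H_i)\,U=U\bigl(s(\tilde W_0+\tilde W_i)\otimes I\bigr).
\]
So, apart from a fraction at most $2\eps$, the eigenvalues of $A(H_i)/\sigma$
form copies of the spectrum of $(s/\sigma)(\tilde W_0+\tilde W_i)$. This matrix
is within $2\eps\sqrt r$ of $W_0+W_i$ in the Frobenius norm.

\emph{Step 3: padding.} Let $h$ be the largest multiple of $rN$ with $n-2h>d$.
Then $n-2h=O(d)=o(n)$, and eventually $h\ge d$. Fill two sets of $h$ vertices
with disjoint copies of $H_i$, and place a fixed $d$-regular graph on the other
$n-2h$ vertices. Join the two sets by the bipartite graph whose $h\times h$
biadjacency matrix is a circulant with $d-d_0$ consecutive ones in each row.
The resulting graphs $G_1,G_2$ are $d$-regular and differ in at most
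$\rho_0\sigma^2n/2$ edges.

For $0<j<h$, the $j$th eigenvalue of the circulant is a geometric sum of
modulus at most $1/\sin(\pi j/h)$. This is at most $1/(2\eps)$ when
$\eps h\le j\le(1-\eps)h$. The joining edges therefore add a symmetric matrix
of norm at most $1/(2\eps)=o(\sigma)$ and one of rank at most $2\eps n+2$.
Altogether, the L\'evy distance between $\mu(A_i/\sigma)$ and $\mu(W_0+W_i)$ is
at most $(4+2\sqrt r)\eps+o(1)$.
\end{proof}

\section{Applications to Sharpness and to Limiting Spectra}\label{s.app}
It remains to choose models. Let $x\in\R^{2^k}$ have zero sum, let $H$ be the
orthogonal matrix with entries $2^{-k/2}(-1)^{u\cdot v}$, $u,v\in\F_2^k$, and
put
\begin{equation}\label{e.T}
T=H\diag(x)H.
\end{equation}
The eigenvalues of $T$ are the entries of $x$, and its diagonal is zero. The
entry $T_{uv}$ depends only on $u+v$. So the rows of $T$ are rearrangements of
one vector, whose squared length is the mean square of $x$.

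\begin{theorem}\label{t.sharp}
Let $l/n\to\infty$ and $d/n\to0$, with $\rho=2l/(nd)\le1$. Then
\[
D(n,d,l)\sim\psi(\rho)\,n\sqrt d.
\]
In particular, as $d\to\infty$ and $d/n\to0$, the largest distance $\delta$
between two $d$-regular graphs on $n$ vertices is
$(4\varphi^{-5/2}+o(1))\,n\sqrt d$.
\end{theorem}
\begin{proof}
By Theorem~\ref{t.upper}, only the lower bound is needed. Let $b\in(0,1/2]$ be a
dyadic rational. Take $T$ as in \eqref{e.T}, with a fraction $b$ of its
eigenvalues equal to $1-b$ and the others equal to $-b$. Its rows have squared
length $b(1-b)$. Put
$X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$,
$P_\pm=(I\pm X)/2$, and $\gamma=2/\sqrt{b(2-b)}$, and define
\[
W_0=\frac{\gamma b}{2}\,X\otimes I\otimes I,\qquad
W_1=\gamma\,P_+\otimes T\otimes I,\qquad
W_2=-\gamma\,P_-\otimes I\otimes T.
\]
A nonzero entry of $W_0$ changes only the first of the three indices. One of
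$W_1$ changes the second but not the third, and one of $W_2$ changes the third
but not the second. The squared row lengths are $\gamma^2b^2/4=1-\rho_b$ for
$W_0$, and $\gamma^2b(1-b)/2=\rho_b$ for $W_1$ and $W_2$. All entries of
$P_\pm$ have modulus $1/2$, so this is a model with parameter $\rho_b$.

Restricting to the ranges of $P_+$ and $P_-$, we find that $W_0+W_1$ has the
eigenvalue $\gamma(1-b/2)$ with relative multiplicity $b/2$, and that all its
other eigenvalues equal $-\gamma b/2$. The spectrum of $W_0+W_2$ is the
negative of this one. The two quantile functions differ by $\gamma(1-b)$ on two
end intervals of length $b/2$, and by $-\gamma b$ between them. Their $L^1$
distance is $2\gamma b(1-b)=g_b$.

We apply Theorem~\ref{t.sim} with $\sigma^2=d\min\{1,\rho/\rho_b\}$. This is
allowed because $\sigma^2\ge\rho d=2l/n\to\infty$. The graphs differ in at most
$\rho_b\sigma^2n/2\le l$ edges, so \eqref{e.fatou} gives
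\begin{equation}\label{e.lower}
D(n,d,l)\ge(g_b-o(1))\,\min\{1,\rho/\rho_b\}^{1/2}\,n\sqrt d.
\end{equation}
Passing to subsequences, we may assume either that $\rho\le2/3$ throughout or
that $\rho\to\rho_\infty\ge2/3$. In the first case take $b=1/2$. Then
$g_b=2/\sqrt3$, and the right-hand side of \eqref{e.lower} is
$(1-o(1))\sqrt{2\rho}\,n\sqrt d$. In the second case choose $c\in[b_*,1/2]$
with $\rho_c=\min\{\rho_\infty,3-\sqrt5\}$. Taking the lower limit in
\eqref{e.lower}, and then letting $b\to c$ through dyadic values, we obtain
$\liminf D(n,d,l)/(n\sqrt d)\ge g_c=\psi(\rho_\infty)$. Since $\psi$ is
continuous, the proof is complete.
\end{proof}

With a single graph in place of a pair, the construction shows that the traces
of $A$ and $A^2$ impose the only constraints on the limit law.

\begin{theorem}\label{t.laws}
Fix a sequence of pairs $(n,d)$ with $nd$ even, $d\to\infty$, and $d/n\to0$. A
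probability measure $\mu$ on $\R$ is the weak limit of
$\mu\bigl((dI-L)/\sqrt d\bigr)$ for some sequence of $d$-regular graphs on $n$
vertices if and only if
\[
\int x^2\,d\mu\le1\qquad\text{and}\qquad\int x\,d\mu=0.
\]
\end{theorem}
\begin{proof}
Each measure $\mu(A/\sqrt d)$ has mean zero and second moment one. Necessity
follows from Fatou's lemma and uniform integrability.

For sufficiency, apply Theorem~\ref{t.sim} with $W_0=T$ from \eqref{e.T},
$W_1=W_2=0$, and $\sigma^2=d$. This shows that the empirical law of any $2^k$
numbers with mean zero and mean square one is a limit. The set of limits is
weakly closed, by a diagonal argument. It thus contains every law with mean
zero and variance one, since we can average the quantile function over dyadic
intervals and rescale. Finally, let $\mu$ have mean zero and variance $v<1$.
Add to $(1-\eps)\mu$ two atoms of mass $\eps/2$ at
$\pm\sqrt{(1-(1-\eps)v)/\eps}$. The new law has mean zero and variance one, and
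it tends weakly to $\mu$ as $\eps\to0$.
\end{proof}

\section*{Conclusions}
For $d$-regular graphs with $d\to\infty$ and $d/n\to0$, the bound $nl$ of
\cite{KA} can be lowered, to leading order, exactly to $8l/\pi$ when
$l\to\infty$ and $l\le n/2$, and exactly to $\psi(2l/(nd))\,n\sqrt d$ when
$l/n\to\infty$. The second statement rests on the fact that sparse regular
graphs can imitate signed, weighted matrices with no loss of variance in the
limit. We have not determined the optimal constants for $n/2<l=O(n)$, for
bounded $d$, or for $d$ proportional to $n$.

\end{document}
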